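# Sampling Lower Bounds via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef (STOC 2003) proved a lower bound on the query complexity of sampling algorithms in terms of the Jensen-Shannon divergence among their query distributions. We give a direct proof of this theorem, with the same constants and for arbitrary weights on the inputs. We attach to a run of the algorithm one random variable whose mean is at most 1. By Jensen's inequality its logarithm has mean at most 0, and this inequality, written out, is the theorem. The proof uses no reduction to classification, no mutual information, and neither Fano's inequality nor the data processing inequality.

The same random variable shows that the bound also holds for the *expected* query cost.

## 1 Introduction

A sampling algorithm estimates a function of a large input after inspecting a few of its entries. Such an algorithm needs many queries when there are many inputs that look alike under sampling and yet call for different outputs. The main theorem of Bar-Yossef [Bar03, Theorem 6.5] makes this principle quantitative, and yields lower bounds for the election problem, low rank matrix approximation, and matrix reconstruction.

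Suppose that no output is acceptable for two of the inputs $\mathbf{x}_1,\ldots,\mathbf{x}_\ell$, and that on $\mathbf{x}_j$ the algorithm sees independent samples from a distribution $\nu_j$. The theorem says that if the algorithm makes at most $q$ queries and errs with probability at most $\delta$, then for every distribution $\lambda$ on these inputs,

$$q\cdot JS_\lambda(\nu_1,\ldots,\nu_\ell)\;\ge\;H(\lambda)-\delta\log(\ell-1)-H_2(\delta). \tag{1}$$

In this paper we derive (1) from one use of the concavity of the logarithm.

**Motivation** The proof in [Bar03] first converts the algorithm into a statistical classifier. It then applies Fano's inequality [Fan52], the data processing inequality, and the chain rule, identifies a mutual information with a Jensen-Shannon divergence, and decomposes that divergence by the subadditivity of entropy. The intermediate quantities involve the posterior distribution of the input and the mixture of the product distributions $\nu_j^q$. Neither appears in (1). Every term of (1) is the expected logarithm of something explicit, which suggests collecting all the terms under one logarithm.

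**Summary of contributions** Our main contribution is a short, self-contained proof of (1) (Theorem 4.1). It covers arbitrary domains, ranges, approximation notions and weights $\lambda$, as well as algorithms that use advice, stop early, or are index-oblivious. We assume $\delta\le 1-1/\ell$, that is, an error bound no worse than that of a blind guess among the $\ell$ inputs. This condition is implicit in [Bar03], and (1) is false without it (Appendix A).

As a by-product, we show that $q$ in (1) may be replaced by the expected query cost (Theorem 5.1).

**Methodology** We let each output distribute at most one unit of credit among the inputs. An input receives $1-\delta$ if the output is acceptable for it, and $\delta/(\ell-1)$ otherwise. We run the algorithm on a random input, and multiply the credit of that input by a likelihood ratio. In the mean of this product the true probabilities cancel, leaving at most the total credit. In the mean of its logarithm the factors separate into the terms of (1).

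**Related work** The ingredients are classical. The closest argument is Gallager's proof of Fano's inequality [Gal68, Section 4.3], which compares the posterior distribution with weights of the above form by means of $\ln u\le u-1$. Our credits come from there. To reach (1) from his inequality, one still needs data processing and the decomposition over samples. Comparison with a product reference distribution is also standard (cf. [SC21, Section 3]). Our use of Jensen's inequality is the easy direction of the variational formula for the KL divergence, which Birgé [Bir05] and Massart [Mas07] applied to multiple testing. The view of such weights as bets goes back to Kelly [Kel56]. What we add is an arrangement of these ideas in which no intermediate theorem is needed.

The shortest earlier route to (1) that we know of is the reduction to Bernoulli distributions; see [HV94, BP15, GMS20, PW25] for variants. It has four steps:

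1. Turn the output into a guess of the input.
2. Apply the data processing inequality for the KL divergence to the event that the guess is right.
3. Evaluate the divergences on both sides.
4. Pass from the actual error probability $p$ to $\delta$, using the monotonicity of $H_2(p)+p\log(\ell-1)$.

Our proof keeps only a counterpart of the third step. Credits are defined on the outputs themselves, so there is no guess. Jensen's inequality, from which data processing is itself derived, is used directly and only once. Finally, the credits depend on $\delta$ rather than $p$, so $p$ enters linearly and no monotonicity lemma is needed. Baraud [Bara18] gives another very short proof of a Fano-type bound, but for uniform $\lambda$ and with an additive loss relative to (1).

Sections 2 and 3 contain only definitions. The whole proof is in Section 4, and Section 5 adapts it to the expected query cost.

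## 2 Preliminaries

### 2.1 Notations and conventions

We write $[n]=\{1,\ldots,n\}$, take logarithms in base 2, and omit terms of probability zero from averages. For a distribution $\nu$ and a sequence $\mathbf{z}=(z_1,\ldots,z_t)$, we put $\nu^t(\mathbf{z})=\nu(z_1)\cdots\nu(z_t)$.

An approximation notion for $f:\mathcal{X}^n\to\mathcal{Y}$ assigns to each input $\mathbf{x}$ a set $A_{f,\epsilon}(\mathbf{x})\subseteq\mathcal{Y}$ of acceptable outputs. An algorithm *$(\epsilon,\delta)$-approximates* $f$ if on every input its output is acceptable with probability at least $1-\delta$. Two inputs are *$\epsilon$-disjoint* if no output is acceptable for both.

### 2.2 Entropy and distance measures

Let $\lambda$ be a distribution on $[\ell]$, let $\nu_1,\ldots,\nu_\ell$ be distributions on a finite set $\mathcal{B}$, and let $\nu=\sum_j\lambda(j)\nu_j$. The entropy, the KL divergence, and the Jensen-Shannon divergence are

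$$
\begin{aligned}
H(\lambda)&=\sum_j\lambda(j)\log\frac1{\lambda(j)},\\
D_{KL}(\nu_j\parallel\nu)&=\sum_{z\in\mathcal{B}}\nu_j(z)\log\frac{\nu_j(z)}{\nu(z)},\\
JS_\lambda(\nu_1,\ldots,\nu_\ell)&=\sum_j\lambda(j)\,D_{KL}(\nu_j\parallel\nu).
\end{aligned}
$$

We also write $H_2(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. The proof needs only the definitions of these quantities. The one result it quotes is Jensen's inequality: $\mathrm{E}[\log W]\le\log\mathrm{E}[W]$ for a positive random variable $W$ of finite mean.

## 3 The sampling model

We work in the model of [Bar03]. In each round Alice names an index in $[n]$, and Bob, who holds the input, reports the entry at that index. Alice is randomized and may be adaptive. The distribution of her random string may even depend on the input, which is how *advice* is modeled. The conversation is regarded as continuing forever.

A referee watches the conversation. His *observation* in a round is the index-answer pair, or just the answer if the algorithm is *index-oblivious*. As a function of the observations so far and of a random string $R$, he either continues or stops with an output in $\mathcal{Y}$. The algorithm is *private-coin* if $R$, whose distribution does not depend on the input, is independent of Alice's random string. The *worst-case query cost* is the largest possible number of rounds until he stops. The *expected query cost* is the maximum over inputs of the mean number of such rounds.

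**Outputs** For a finite sequence $\mathbf{z}$ of observations, $\mathrm{out}(\mathbf{z},r)$ denotes the output of the referee when he reads $\mathbf{z}$ with random string $r$. If he has not stopped by the end of $\mathbf{z}$, we set $\mathrm{out}(\mathbf{z},r)=\bot$, a symbol outside $\mathcal{Y}$. Thus $\mathrm{out}$ is defined even on sequences that no single input produces.

**Query distributions** The index-answer distribution on $\mathbf{x}$ is *i.i.d. with base $\nu_{\mathbf{x}}$* if, for every $t$, the first $t$ index-answer pairs on input $\mathbf{x}$ have distribution $\nu_{\mathbf{x}}^t$. The same terminology applies to the answer distribution. In both cases the base is supported on at most $n$ points, even when $\mathcal{X}$ is infinite.

## 4 Query complexity lower bound

In this section we prove Theorem 6.5 of [Bar03]. We state it with the denominator cleared, so that it also makes sense when the divergence is zero.

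**Theorem 4.1 (Main theorem).** *Let $\ell\ge2$ and $0\le\delta\le1-1/\ell$. Suppose that a private-coin sampling algorithm $\Delta$ of worst-case query cost $q$ $(\epsilon,\delta)$-approximates $f:\mathcal{X}^n\to\mathcal{Y}$. Suppose also that $\mathbf{x}_1,\ldots,\mathbf{x}_\ell$ are pairwise $\epsilon$-disjoint inputs on which the index-answer distributions of $\Delta$ are i.i.d. with bases $\nu_1,\ldots,\nu_\ell$. Then, for every distribution $\lambda$ on $[\ell]$,*

$$q\cdot JS_\lambda(\nu_1,\ldots,\nu_\ell)\;\ge\;H(\lambda)-\delta\log(\ell-1)-H_2(\delta).$$

*For index-oblivious $\Delta$, the statement also holds with answer distributions in place of index-answer distributions.*

*Proof.* We argue in terms of the referee's observations, which handles both cases at once. Let $\nu=\sum_j\lambda(j)\nu_j$. For $y\in\mathcal{Y}\cup\{\bot\}$ define the credits

$$
w_j(y)=\begin{cases}1-\delta&\text{if }y\in A_{f,\epsilon}(\mathbf{x}_j),\\ \delta/(\ell-1)&\text{otherwise.}\end{cases}
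$$

The first value is at least the second, because $\delta\le1-1/\ell$. By disjointness the first case occurs for at most one $j$, so $\sum_jw_j(y)\le1$ for every $y$.

Draw $J\sim\lambda$ and run $\Delta$ on $\mathbf{x}_J$. Let $\mathbf{Z}=(Z_1,\ldots,Z_q)$ be the observations of the first $q$ rounds, and let $Y=\mathrm{out}(\mathbf{Z},R)$ be the output. Put

$$W\;=\;\frac{w_J(Y)\,\nu^q(\mathbf{Z})}{\lambda(J)\,\nu_J^q(\mathbf{Z})}.$$

Almost surely $W$ is positive. (If $\delta=0$, then $Y$ is almost surely acceptable.)

The denominator of $W$ is the probability of the pair $(J,\mathbf{Z})$, and $R$ is independent of this pair since the coins are private. So the denominator cancels when we take the mean:

$$\mathrm{E}[W]\;\le\;\mathrm{E}_R\Big[\sum_{\mathbf{z}}\nu^q(\mathbf{z})\sum_jw_j(\mathrm{out}(\mathbf{z},R))\Big]\;\le\;1. \tag{2}$$

The first step is an inequality only because the sum also includes pairs $(j,\mathbf{z})$ of probability zero. By Jensen's inequality,

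$$0\;\ge\;\mathrm{E}[\log W]\;=\;\mathrm{E}\Big[\log\frac1{\lambda(J)}\Big]\;-\;\sum_{t=1}^q\mathrm{E}\Big[\log\frac{\nu_J(Z_t)}{\nu(Z_t)}\Big]\;+\;\mathrm{E}[\log w_J(Y)]. \tag{3}$$

By definition, the first expectation on the right is $H(\lambda)$, and each of the next $q$ is $JS_\lambda(\nu_1,\ldots,\nu_\ell)$. Finally, $w_J(Y)$ takes the larger of its two values with probability at least $1-\delta$, so

$$\mathrm{E}[\log w_J(Y)]\;\ge\;(1-\delta)\log(1-\delta)+\delta\log\frac{\delta}{\ell-1}\;=\;-H_2(\delta)-\delta\log(\ell-1). \tag{4}$$

Substituting in (3) gives the theorem. $\square$

## 5 Expected query complexity

In this section we cut the likelihood ratio off at the round in which the referee stops. This gives the same bound for the expected cost. Bounds of this kind are familiar in variable-length channel coding (cf. [PPV11]). The result complements the two-input bound of [Bar03, Section 8], which grows with $\log(1/\delta)$ rather than with $H(\lambda)$.

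**Theorem 5.1.** *Theorem 4.1 remains true if $q$ is replaced by the expected query cost $q_E<\infty$ of $\Delta$. The worst-case cost need not be finite.*

*Proof.* Keep $\nu$, $w_j$ and $J$ as before. Let $T$ be the round in which the referee stops, and let $Y$ be his output. Define $W$ by the same formula, with $\mathbf{Z}=(Z_1,\ldots,Z_T)$ and with $T$ in place of $q$.

Fix $R=r$, and let $\mathcal{F}_r$ be the set of observation sequences at whose end the referee first stops. No member of $\mathcal{F}_r$ is a prefix of another. An infinite sequence of independent samples from $\nu$ therefore begins with at most one of them, which gives $\sum_{\mathbf{z}\in\mathcal{F}_r}\nu^{|\mathbf{z}|}(\mathbf{z})\le1$. For $\mathbf{z}\in\mathcal{F}_r$, the probability that $(J,\mathbf{Z})=(j,\mathbf{z})$ is $\lambda(j)\nu_j^{|\mathbf{z}|}(\mathbf{z})$. Thus (2) holds with the sum taken over $\mathcal{F}_R$, and again $\mathrm{E}[\log W]\le0$.

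Only the middle term of (3) changes, and we evaluate it by Wald's argument [Wal44]. Let $L_t=\log(\nu_J(Z_t)/\nu(Z_t))$. Given $J=j$, the event $T\ge t$ is determined by $R,Z_1,\ldots,Z_{t-1}$, and so is independent of $L_t$. The $L_t$ are uniformly bounded almost surely and $\mathrm{E}[T]<\infty$, so we may sum term by term:

$$\mathrm{E}\Big[\sum_{t=1}^TL_t\;\Big|\;J=j\Big]\;=\;\sum_{t\ge1}\Pr(T\ge t\mid J=j)\cdot D_{KL}(\nu_j\parallel\nu)\;\le\;q_E\cdot D_{KL}(\nu_j\parallel\nu).$$

The last step uses $D_{KL}(\nu_j\parallel\nu)\ge0$, which is Jensen's inequality for $\nu(Z)/\nu_j(Z)$ with $Z\sim\nu_j$. Averaging over $j$ gives $\mathrm{E}[\sum_{t\le T}L_t]\le q_E\cdot JS_\lambda(\nu_1,\ldots,\nu_\ell)$, and (4) completes the proof. $\square$

## A The range of the error probability

We show that the condition on $\delta$ in Theorem 4.1 cannot be relaxed.

**Proposition A.1.** *For every $\ell\ge2$ and $1-1/\ell<\delta\le1$, there is an instance that meets the other hypotheses of Theorem 4.1 and violates (1).*

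*Proof.* Define $f:\{0,\ldots,\ell\}^n\to[\ell]$ by $f(a_1,\ldots,a_n)=\max\{a_1,1\}$, and accept only the exact value. Let Alice query uniformly with replacement, and let the referee stop after one round and output a uniform element of $[\ell]$. Then $q=1$, and the error probability is $1-1/\ell<\delta$ on every input.

Take $\mathbf{x}_j=(j,0,\ldots,0)$ and uniform $\lambda$. For both the index-answer and the answer distributions, the left side of (1) equals $(\log\ell)/n$. The right side is $\log\ell$ minus the entropy of the distribution $(1-\delta,\frac{\delta}{\ell-1},\ldots,\frac{\delta}{\ell-1})$. This distribution is not uniform, so the right side is positive. It does not depend on $n$, and hence (1) fails for large $n$. $\square$
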